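\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf A reweighted class of algorithms for structured sparsity,\\
with $O(1/N^2)$ acceleration of the non-smooth part}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimation under structured sparsity calls for minimizing a smooth convex loss plus a non-smooth penalty composed with a linear map $K$. Without strong convexity, splitting algorithms converge at the rate $O(L_f/N^2+\|K\|_2/N)$, which is optimal if $K$ is accessed only by multiplication. We show that the slow term can be removed when the penalty is a sum over blocks. Our algorithms evaluate one gradient and solve one linear system per iteration. The system does not involve the Hessian of the loss, and each block sets its own weight in it. Given a bound on each block at the solution, the rate is $O(1/N^2)$ for every $K$ and for arbitrary norms, or more general convex functions, on the blocks. For Euclidean and nuclear norms of any size, the penalty enters the constant only through the largest value it takes within the bounds. For the generalized and group lasso the weights have a closed form. If only an $\ell_q$ bound is known, the penalty term decays as $N^{-2+2/q}$, which is the classical rate at $q=2$. For a broad class of methods we prove that unequal weights are necessary, and that the exponent $2$ is optimal with one scalar weight per block.
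\end{abstract}

\noindent{\it Keywords:} non-smooth optimization; operator splitting; reweighted least squares; sparsity; nuclear norm; parallel computing

\section{Introduction}
We study the optimization problem
\begin{equation}\label{eq:P}
\min_{x\in\R^p}\ \F(x):=f(x)+h(Kx-c),\qquad h(u)=\sum_{i=1}^m h_i(u_i).
\end{equation}
Here $f$ is convex with an $L_f$-Lipschitz gradient, $K\in\R^{l\times p}$, and $u=Kx-c$ is partitioned into blocks $u_i=K_ix-c_i$. Each $h_i$ is the maximum of a compact family of affine functions, for example a norm. Strong convexity is not assumed.

The main instance is regression under structured sparsity. Blocks of size one with $h_i=\lambda_i|\cdot|$ give the generalized lasso, including the graph-guided fused lasso. Euclidean norms give the overlapping group lasso, isotropic total variation, and convex clustering. Nuclear norms of matrix-valued blocks induce structured low rank. Non-smooth losses also fit (Appendix \ref{app:flex}).

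If the proximity operator of $h\circ K$ were available, the accelerated proximal gradient method (Beck and Teboulle, 2009) would solve \eqref{eq:P} at the rate $O(L_f/N^2)$. But evaluating that operator is again a problem of the form \eqref{eq:P}. Primal-dual algorithms (Loris and Verhoeven, 2011; Condat, 2013; V\~u, 2013) avoid it by handling $h$ and $K$ separately. Ko, Yu and Won (2019), our starting point, place these algorithms in a continuum. Extending Chen, Lan and Ouyang (2014), they accelerate all of its members to the rate
\begin{equation}\label{eq:old}
O\Big(\frac{L_f\Omega_X^2}{N^2}+\frac{\|K\|_2\Omega_X\Omega_Y}{N}\Big),
\end{equation}
where $\Omega_X$ and $\Omega_Y$ are Euclidean bounds on the primal and dual variables. Smoothing gives the same rate (Nesterov, 2005), and it is optimal among methods that only multiply by $K$ and $K^T$ (Ouyang and Xu, 2021).

Ko et al.\ stress that $K$, unlike the data matrix, is structured and known in advance. Linear systems in $K$ alone are therefore often cheap, and one may ask whether they can remove the second term of \eqref{eq:old}. The accelerated alternating direction method of multipliers (ADMM) solves such systems but retains an $O(1/N)$ term (Ouyang et al., 2015). Fixed diagonal preconditioning (Pock and Chambolle, 2011) affects only the constants. Splitting methods with rate $O(1/N^2)$ rely on some form of strong convexity in the primal or the dual (Chambolle and Pock, 2011; Tang and Toh, 2023; Condat, Sadiev and Richt\'arik, 2026).

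A different tradition changes the weights of the linear system at every step. Iteratively reweighted least squares (IRLS) has been run in parallel for the fused lasso (Yu et al., 2015), and has linear rates under null space conditions (Daubechies et al., 2010; K\"ummerle, Masak and St\"oger, 2026). The closest worst-case results concern $f=0$ and relative error $\varepsilon$. Chin et al.\ (2013) need $\tilde O(m^{1/3}\varepsilon^{-8/3})$ linear systems for sums of Euclidean norms, and Ene and Vladu (2019) need $\tilde O(m^{1/3}\varepsilon^{-2/3}+\varepsilon^{-2})$ for the $\ell_1$ norm. Interior point methods need $\tilde O(\sqrt m)$. All these counts grow with the number of blocks.

The goal of this paper is to show that reweighting accelerates the non-smooth part of \eqref{eq:P} as much as momentum accelerates the smooth part. Our contributions are the following. First, we construct weights for arbitrary $h_i$ that give the rate $O(1/N^2)$, with a constant that is additive over the blocks (Theorem \ref{thm:main} and Table \ref{tab}). For example, if $h_i=\lambda_i\|\cdot\|_2$ and $\|K_ix^\star-c_i\|_2\le B_i$, then
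\begin{equation}\label{eq:new}
\F(x^N)-\F(x^\star)\le\frac{\frac92L_f\|x^\star-x^0\|_2^2+12\sum_i\lambda_iB_i}{N^2}.
\end{equation}
The spectrum of $K$ does not appear, and the error per block does not grow with $m$. Second, for Euclidean and nuclear norms we recover \eqref{eq:old} from a Euclidean bound alone, and improve its exponent under any $\ell_q$ bound with $q>2$. Third, for Euclidean blocks we obtain \eqref{eq:new} with weights in closed form. Finally, we prove lower bounds showing that the gain comes from reweighting, not merely from knowing the $B_i$.

\paragraph{\it Organization.}
Section \ref{sec:gen} develops the general class of algorithms and its rate of convergence. Section \ref{sec:exp} gives the explicit algorithm and its cost. Lower bounds are in Section \ref{sec:low}, and Section \ref{sec:con} concludes. All proofs are in Appendix \ref{app:proofs}.

\paragraph{\it Notation.}
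We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_*$ for the nuclear norm, $\sigma_j(\cdot)$ for the $j$th largest singular value, and $t_+=\max(t,0)$. For $S\succ0$, $\|u\|_S^2=\tr(u^TSu)$. Throughout,
\[
a_k=k(k+1),\qquad A_k=\sum_{j=1}^ka_j=\frac{k(k+1)(k+2)}3,\qquad \rho_k=\frac3{k+2},
\]
so that $a_k=\rho_kA_k$ and $A_{k-1}=(1-\rho_k)A_k$.

\begin{table}[ht]
\centering\small
\caption{Constants for one block, which contributes $6\Gamma/N^2$ to the error. Here $w$ is the value of the block at the solution, and $D$ is defined in Proposition \ref{prop:models}.}\label{tab}
\begin{tabular}{lllll}\hline
Penalty & Known bound & Weight & $\Gamma$ & Local step\\\hline
$\lambda|u|$, $\lambda\|u\|_2$ & $\|w\|_2\le B$ & scalar & $2\lambda B$ & closed form\\
$\lambda\|u\|_*$ on $\R^{r\times e}$ & $\sigma_1(w)\le B$ & $r\times r$ & $2r\lambda B$ & semidefinite program\\
$\lambda\nu(u)$, $\nu$ any norm on $\R^d$ & $\nu(w)\le B$ & $d\times d$ & $2d\lambda B$ & convex program\\
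general $h$ on $\R^d$ & $w\in\mathcal W$ & $d\times d$ & $dD$ & convex program\\\hline
\end{tabular}
\end{table}

\section{Reweighting}\label{sec:gen}
\subsection{Algorithm class}
At iteration $k$, block $i$ replaces the subdifferential $\partial h_i$ by an affine map $u_i\mapsto z_i^k+S_i^ku_i$ with $S_i^k\succ0$. A \emph{rule} for the block chooses $(z_i^k,S_i^k)$ from its own past values $\tilde u_i^1,\dots,\tilde u_i^{k-1}$. Stack the $z_i^k$ into $z^k$, and the $S_i^k$ into a block diagonal operator $S^k$. Starting from $\tilde x^0=x^0$, iterate
\begin{subequations}\label{eq:alg}
\begin{align}
x_{md}^k&=(1-\rho_k)x^{k-1}+\rho_k\tilde x^{k-1},\\
\Big(\frac{3L_f}kI+K^TS^kK\Big)\tilde x^k&=\frac{3L_f}k\cdot\frac{k\tilde x^{k-1}+x^0}{k+1}-\nabla f(x_{md}^k)-K^T(z^k-S^kc),\label{eq:solve}\\
\tilde u^k&=K\tilde x^k-c,\qquad v^k=z^k+S^k\tilde u^k,\\
x^k&=(1-\rho_k)x^{k-1}+\rho_k\tilde x^k,\qquad u^k=Kx^k-c.
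\end{align}
\end{subequations}
We allow $L_f=0$ if $K$ has full column rank. The treatment of $f$ is that of the usual accelerated gradient method (Lan, 2012). What is new is the choice of rules.

Fix a block and drop its index. Note that $A_Nu^N=\sum_{k\le N}a_k\tilde u^k$. We say that a rule has \emph{regret $\gamma$ against a function $\tilde h$} if
\begin{equation}\label{eq:regret}
A_N\{h(u^N)-\tilde h(w)\}\le\sum_{k=1}^Na_k\ip{v^k}{\tilde u^k-w}+\gamma N
\end{equation}
for every sequence $\{\tilde u^k\}$, every $N$, and every $w$. Typically $\tilde h$ equals $h$ on a set known to contain the solution. If $v^k$ were a true subgradient at $\tilde u^k$, then \eqref{eq:regret} would hold with $\tilde h=h$ and $\gamma=0$. We thus ask an affine map, announced in advance, to imitate $\partial h$ with bounded loss per step while the weights $a_k$ grow quadratically.

\begin{lemma}\label{lem:outer}
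Suppose the rule of block $i$ has regret $\gamma_i\ge0$ against $\tilde h_i$. Then for all $x$ and $N\ge1$,
\[
\F(x^N)\le f(x)+\sum_i\tilde h_i(K_ix-c_i)+\frac{\frac92L_f\|x-x^0\|^2+3\sum_i\gamma_i}{N^2}.
\]
If \eqref{eq:solve} is solved only up to a residual of norm $3L_f\eta/a_k$, the same holds with $\|x-x^0\|+\eta$ in place of $\|x-x^0\|$.
\end{lemma}

\subsection{Choice of the weights}
Regard the block as an $r\times e$ matrix, on which an $r\times r$ weight acts from the left. A column vector then has a full matrix weight, and a row vector a scalar weight.

The rule keeps two distributions, one over slopes $y$ of $h$ and one over arguments $w$, and records only their moments. A \emph{moment model} for $h$ with constant $\Gamma>0$ is a pair of nonempty compact convex sets $\M$, $\N$. Their elements are triples $(y,Y,\beta)$ and $(w,W,t)$, each consisting of an $r\times e$ matrix, a symmetric $r\times r$ matrix, and a scalar. We require $h(u)=\max_\M\{\ip yu-\beta\}$ for all $u$, and, on $\M\times\N$,
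\begin{gather}
C:=Y-yy^T\succeq0,\qquad E:=W-ww^T\succeq0,\nonumber\\
r\tr(CE)\le\Gamma G,\qquad\text{where }G:=\beta+t-\ip yw.\label{eq:key}
\end{gather}
The model defines $\tilde h(w)=\min\{t:(w,W,t)\in\N\}$, with $\min\emptyset=+\infty$.

Think of $C$ and $E$ as covariances and of $G$ as the mean Fenchel--Young gap. Inequality \eqref{eq:key} is then a quantitative form of complementary slackness: when the gap is small, no direction is uncertain in both the slope and the argument. This holds for every penalty we consider.

\begin{proposition}\label{prop:models}
\textup{(i)} Let $h(u)=\max_{(y,\beta)\in\mathcal P}\{\ip yu-\beta\}$ on $\R^d$, and let $\mathcal P$ and $\mathcal W\subset\R^d$ be nonempty and compact. Let $D>0$ bound $h(w)+\beta-\ip yw$ on $\mathcal P\times\mathcal W$. Then
\[
\M=\conv\{(y,yy^T,\beta):(y,\beta)\in\mathcal P\},\qquad \N=\conv\{(w,ww^T,h(w)):w\in\mathcal W\}
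\]
is a moment model with $r=d$ and $\Gamma=dD$, and $\tilde h\le h$ on $\mathcal W$.

\textup{(ii)} Let $h=\lambda\|\cdot\|_*$ on $\R^{r\times e}$, and let $\lambda,B,\bar t>0$. Let $\M=\{(y,\lambda^2I,0):\sigma_1(y)\le\lambda\}$. Let $\N$ consist of all $(w,BT,t)$ such that, for some $T'$,
\[
\begin{bmatrix}T&w\\w^T&T'\end{bmatrix}\succeq0,\qquad ww^T\preceq BT,\qquad t=\frac\lambda2(\tr T+\tr T')\le\bar t.
\]
This is a moment model with $\Gamma=2r\lambda B$. Moreover,
\begin{equation}\label{eq:htilde}
\tilde h(w)\le\lambda\|w\|_*+\frac\lambda{2B}\sum_j(\sigma_j(w)-B)_+^2
\end{equation}
whenever the right-hand side is at most $\bar t$.
\end{proposition}

The cap $\bar t$ serves only to make $\N$ compact. It does not enter the rate, and we take it large enough for \eqref{eq:htilde} to apply at the solution. The Euclidean norm is the case $r=1$.

For $C,E\succ0$ we use the \emph{fidelity}
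\begin{equation}\label{eq:fid}
\phi(C,E)=\tr\big[(E^{1/2}CE^{1/2})^{1/2}\big]=\min_{S\succ0}\tfrac12\{\tr(S^{-1}C)+\tr(SE)\}.
\end{equation}
The minimum is attained at $S=E^{-1/2}(E^{1/2}CE^{1/2})^{1/2}E^{-1/2}$, the positive definite solution of $SES=C$ (Alberti, 1983; Bhatia, Jain and Lim, 2019). To handle singular covariances, put $\phi_k=\phi(C+\epsilon_kI,E+\epsilon_kI)$ with $\epsilon_k=\epsilon/a_k$. Here $\epsilon>0$ is any number such that $r\epsilon(\tr C+\tr E+r\epsilon)\le\Gamma^2$ on $\M\times\N$.

The \emph{moment rule} is as follows. At iteration $k$, maximize
\begin{equation}\label{eq:J}
J_k=\sum_{j<k}a_j\big(\ip y{\tilde u^j}+\ip w{v^j}\big)-A_k(\beta+t)+a_k\big(\ip yw+\phi_k\big)
\end{equation}
over $\M\times\N$. With $y,w,C,E$ taken at a maximizer, define $S^k\succ0$ and $z^k$ by
\begin{equation}\label{eq:rule}
S^k(E+\epsilon_kI)S^k=C+\epsilon_kI,\qquad z^k=y-S^kw.
\end{equation}
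Thus the announced affine map carries the mean and regularized covariance of the arguments to those of the slopes. The form of \eqref{eq:J} is borrowed from optimistic online learning (Rakhlin and Sridharan, 2013), with the fidelity as regularizer.

\begin{remark}
The proof of Lemma \ref{lem:moment} shows that $J_k$ is concave. The local problems involve neither $f$ nor $K$, their size depends only on the block, and they can be solved in parallel. In case (ii) they are semidefinite programs, because $\ip yw+\phi_k$ is the largest value of $\tr X$ subject to
\[
\begin{bmatrix}Y+\epsilon_kI&X&y\\X^T&W+\epsilon_kI&w\\y^T&w^T&I\end{bmatrix}\succeq0
\]
(take a Schur complement and see Bhatia et al., 2019). We assume they are solved exactly. We do not claim that they are cheap for large blocks other than Euclidean ones.
\end{remark}

\subsection{Convergence analysis}
\begin{lemma}\label{lem:moment}
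The moment rule has regret $2\Gamma$ against $\tilde h$.
\end{lemma}

The mechanism is the following. Raising the weight of the regularizer from $a_{k-1}$ to $a_k$ costs $2k\phi_k$. For a regularizer of constant size this would give the rate $O(1/N)$. By \eqref{eq:key}, however, $\phi_k$ is at most about $\sqrt{\Gamma G}$, and the same step gains $a_kG$. The net cost is $O(\Gamma)$ whatever the value of $G$.

Lemmas \ref{lem:outer} and \ref{lem:moment} together give our main result.

\begin{theorem}\label{thm:main}
Let block $i$ use the moment rule for a model with constant $\Gamma_i$. Then for every $K$, every $x$, and every $N\ge1$, iteration \eqref{eq:alg} satisfies
\[
\F(x^N)\le f(x)+\sum_i\tilde h_i(K_ix-c_i)+\frac{\frac92L_f\|x-x^0\|^2+6\sum_i\Gamma_i}{N^2}.
\]
In particular, if a minimizer $x^\star$ obeys the bounds in Table \ref{tab}, then
\[
\F(x^N)-\F(x^\star)\le\frac{\frac92L_f\|x^\star-x^0\|^2+6\sum_i\Gamma_i}{N^2}.
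\]
\end{theorem}

For a nuclear norm with $r\le e$, the constant $\Gamma=2r\lambda B$ is twice the largest value of the penalty on $\{\sigma_1(w)\le B\}$. Relative to that value, the rate is free of dimension.

Now suppose that bounds on the individual blocks are not available. By \eqref{eq:htilde}, blocks that exceed $B_i$ cost only a quadratic correction, and we can balance it against the $O(1/N^2)$ term.

\begin{corollary}\label{cor:q}
Let $h_i=\lambda_i\|\cdot\|_*$ on $\R^{r_i\times e_i}$, let $2\le q<\infty$, and let $1/q+1/q'=1$. Suppose $\sum_{i,j}\sigma_j(K_ix^\star-c_i)^q\le\Omega^q$, and put $\Lambda=(\sum_ir_i\lambda_i^{q'})^{1/q'}$. Given $N$, choose $B_i=N^{2/q}\Omega(\lambda_i/\Lambda)^{q'-1}$. Then
\[
\F(x^N)-\F(x^\star)\le\frac{9L_f\|x^\star-x^0\|^2}{2N^2}+\frac{13\Lambda\Omega}{N^{2-2/q}}.
\]
\end{corollary}

\begin{remark}
For $q=2$ and $c=0$, $\Lambda$ is the Euclidean radius of the dual domain, and $\Omega=\|K\|_2\Omega_X$ is admissible if $\|x^\star\|\le\Omega_X$. So \eqref{eq:old} is the slowest member of this family of rates. At the other end, take the fused lasso on a connected graph of bounded degree, with $\|x^\star\|_\infty\le b$ and $\|x^\star\|^2$ of order $pb^2$. The penalty term is of order $\lambda bp/N$ in \eqref{eq:old} and $\lambda bp/N^2$ in \eqref{eq:new}. For very sparse $x^\star$ and small $N$, a finite $q$ can be preferable.
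\end{remark}

\section{Explicit acceleration}\label{sec:exp}
\subsection{Algorithm}
Let $h_i=\lambda_i\|\cdot\|_2$ with $\lambda_i>0$, and fix $B_i>0$. The local problem can then be replaced by a formula. Starting from $y^0=0$, each block computes
\begin{subequations}\label{eq:explicit}
\begin{align}
\alpha_i&=(1-\rho_k)\|u_i^{k-1}\|,\qquad \delta_i=\lambda_i-(1-\rho_k)\|y_i^{k-1}\|,\\
s_i&=\min\Big\{\frac{\lambda_i}{\alpha_i},\ \frac{\delta_i}{\rho_k(\alpha_i+\rho_kB_i)}\Big\},\label{eq:s}\\
S_i^k&=\rho_ks_iI,\qquad z_i^k=(1-\rho_k)s_iu_i^{k-1},
\end{align}
where $\lambda_i/0=\infty$. Then $v_i^k=s_iu_i^k$, and after step \eqref{eq:alg} the block sets
\begin{equation}
y_i^k=\text{the projection of }(1-\rho_k)y_i^{k-1}+\rho_kv_i^k\text{ onto }\{y:\|y\|\le\lambda_i\}.
\end{equation}
\end{subequations}
The first term in \eqref{eq:s} is the classical IRLS weight, up to the factor $1-\rho_k$. The second limits the weight according to how far the averaged dual variable is from the boundary of its ball.

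\subsection{Convergence analysis}
\begin{theorem}\label{thm:explicit}
Rule \eqref{eq:explicit} has regret $4\lambda_iB_i$ against the function equal to $\lambda_i\|w\|$ for $\|w\|\le B_i$ and to $+\infty$ elsewhere. Hence \eqref{eq:new} holds for all $N\ge1$, with $x^\star$ replaced by any $x$ such that $\|K_ix-c_i\|\le B_i$ for all $i$.
\end{theorem}

\begin{remark}
Besides the gradient and the linear system, an iteration takes products with $K$ and $K^T$ and $O(p+l)$ blockwise operations. For the overlapping group lasso, $K^TS^kK$ is diagonal, so the system is solved by division. For the fused lasso on any graph, $K^TS^kK$ is a weighted Laplacian. Since $\rho_ks_i\le\lambda_i/(\rho_kB_i)$, the condition number of \eqref{eq:solve} grows at most quadratically in $k$ when $L_f>0$. Such systems can be solved in nearly linear work and polylogarithmic depth, with polylogarithmic dependence on the condition number and accuracy (Peng and Spielman, 2014). Lemma \ref{lem:outer} allows for the resulting error.
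\end{remark}

\begin{remark}
For $f=0$ and $\F(x^\star)>0$, relative error $\varepsilon$ takes $O(\sqrt{\omega/\varepsilon})$ systems, where $\omega=\sum_i\lambda_iB_i/\F(x^\star)$. When $\omega$ is bounded, this improves on Chin et al.\ (2013) and Ene and Vladu (2019) in both $m$ and $\varepsilon$. Their results need no $B_i$ and can be better when $\omega$ is large. Coordinatewise bounds on the solution were earlier used to accelerate packing and covering programs by Allen-Zhu and Orecchia (2019).
\end{remark}

\section{Lower bounds}\label{sec:low}
Keep $h_i=\lambda_i\|\cdot\|_2$. A \emph{uniform method} stores vectors in $\R^p$ and in $\R^l$. It starts with $x^0=0$, with $c$, and with the values $\lambda_i$ and $B_i$ repeated within each block. The history of a coordinate of $\R^p$, or of a block, is the list of its stored entries. At no cost, the method may append
\begin{itemize}
\item $\nabla f(x)$ for a stored $x$;
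\item the result of applying one common function to the history of every coordinate, or of every block (one function per block size).
\end{itemize}
At unit cost it may append $Kx$, $K^Ty$, or $(\alpha I+K^TSK)^{-1}x$ when the inverse exists. Here $x$ and $y$ are stored, and $S$ is a diagonal matrix whose diagonal is stored and constant within blocks. The functions and the scalar $\alpha$ may be chosen with full knowledge of the problem. The output is a stored vector. The method is \emph{unweighted} if $S$ is always a multiple of $I$.

Unweighted methods include smoothing, ADMM with a linearized loss and any scalar penalty schedule, and the one-parameter continuum of Ko et al.\ (2019) with its accelerations. The algorithm of Section \ref{sec:exp} is uniform, with constant cost per iteration.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. For each $N\ge1$ and each case below, there are a problem \eqref{eq:P} and a point $x^\circ$ with $\|K_ix^\circ-c_i\|\le B_i$ for all $i$, such that:
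\begin{enumerate}
\item[\textup{(i)}] $L_f\|x^\circ\|^2\le\sum_i\lambda_iB_i$, and the output $x$ of every unweighted method of cost $N$ has
$\F(x)-\F(x^\circ)\ge c_0\sum_i\lambda_iB_i/N$;
\item[\textup{(ii)}] $f$ is linear, and the output $x$ of every uniform method of cost $N$ has
$\F(x)-\F(x^\circ)\ge c_0\sum_i\lambda_iB_i/N^2$.
\end{enumerate}
\end{theorem}

By (i), neither the bounds $B_i$ nor unweighted linear systems remove the $1/N$ term. By (ii), the penalty term in Theorem \ref{thm:explicit} is optimal among uniform methods.

\section{Conclusion}\label{sec:con}
The $O(1/N)$ term in the rate for structured sparsity is not forced by non-smoothness. When each block sets its own weight in a linear system in $K$, the whole objective converges at the rate $O(1/N^2)$. The reason is the covariance inequality \eqref{eq:key}, which needs only convexity and boundedness, and has no loss in the dimension for Euclidean and nuclear norms.

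Our results are worst-case guarantees, and we have not tested the algorithms numerically. We do not know whether the exponents in Corollary \ref{cor:q} are optimal, whether matrix weights can give an exponent above $2$, or whether the nuclear norm admits a closed-form rule.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Alberti, P.\,M. (1983). A note on the transition probability over $C^*$-algebras. \emph{Lett.\ Math.\ Phys.} 7.

Allen-Zhu, Z. and Orecchia, L. (2019). Nearly linear-time packing and covering LP solvers. \emph{Math.\ Program.} 175.

Beck, A. and Teboulle, M. (2009). A fast iterative shrinkage-thresholding algorithm for linear inverse problems. \emph{SIAM J.\ Imaging Sci.} 2.

Bhatia, R., Jain, T. and Lim, Y. (2019). On the Bures--Wasserstein distance between positive definite matrices. \emph{Expo.\ Math.} 37.

Chambolle, A. and Pock, T. (2011). A first-order primal-dual algorithm for convex problems with applications to imaging. \emph{J.\ Math.\ Imaging Vision} 40.

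Chen, L., Kyng, R., Liu, Y.\,P., Peng, R., Probst Gutenberg, M. and Sachdeva, S. (2022). Maximum flow and minimum-cost flow in almost-linear time. \emph{FOCS}.

Chen, Y., Lan, G. and Ouyang, Y. (2014). Optimal primal-dual methods for a class of saddle point problems. \emph{SIAM J.\ Optim.} 24.

Chin, H.\,H., M\k{a}dry, A., Miller, G.\,L. and Peng, R. (2013). Runtime guarantees for regression problems. \emph{ITCS}. arXiv:1110.1358.

Condat, L. (2013). A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms. \emph{J.\ Optim.\ Theory Appl.} 158.

Condat, L., Sadiev, A. and Richt\'arik, P. (2026). A Nesterov-accelerated primal-dual splitting algorithm for convex nonsmooth optimization. arXiv:2604.09245.

Daubechies, I., DeVore, R., Fornasier, M. and G\"unt\"urk, C.\,S. (2010). Iteratively reweighted least squares minimization for sparse recovery. \emph{Comm.\ Pure Appl.\ Math.} 63.

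Ene, A. and Vladu, A. (2019). Improved convergence for $\ell_\infty$ and $\ell_1$ regression via iteratively reweighted least squares. arXiv:1902.06391.

Ko, S., Yu, D. and Won, J.-H. (2019). Easily parallelizable and distributable class of algorithms for structured sparsity, with optimal acceleration. \emph{J.\ Comput.\ Graph.\ Statist.} 28. arXiv:1702.06234.

K\"ummerle, C., Masak, T. and St\"oger, D. (2026). Tight majorizations and convergence rates of nuclear norm minimization IRLS. arXiv:2608.23765.

Lan, G. (2012). An optimal method for stochastic composite optimization. \emph{Math.\ Program.} 133.

Liu, Y.\,P. and Sidford, A. (2020). Faster divergence maximization for faster maximum flow. arXiv:2003.08929.

Loris, I. and Verhoeven, C. (2011). On a generalization of the iterative soft-thresholding algorithm for the case of non-separable penalty. \emph{Inverse Problems} 27.

M\k{a}dry, A. (2016). Computing maximum flow with augmenting electrical flows. arXiv:1608.06016.

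Nesterov, Y. (2005). Smooth minimization of non-smooth functions. \emph{Math.\ Program.} 103.

Ouyang, Y., Chen, Y., Lan, G. and Pasiliao, E. (2015). An accelerated linearized alternating direction method of multipliers. \emph{SIAM J.\ Imaging Sci.} 8.

Ouyang, Y. and Xu, Y. (2021). Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. \emph{Math.\ Program.} 185.

Peng, R. and Spielman, D.\,A. (2014). An efficient parallel solver for SDD linear systems. \emph{STOC}.

Pock, T. and Chambolle, A. (2011). Diagonal preconditioning for first order primal-dual algorithms in convex optimization. \emph{ICCV}.

Rakhlin, A. and Sridharan, K. (2013). Online learning with predictable sequences. \emph{COLT}.

Tang, T. and Toh, K.-C. (2023). Self-adaptive ADMM for semi-strongly convex problems. arXiv:2310.00376.

V\~u, B.\,C. (2013). A splitting algorithm for dual monotone inclusions involving cocoercive operators. \emph{Adv.\ Comput.\ Math.} 38.

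Yu, D., Won, J.-H., Lee, T., Lim, J. and Yoon, S. (2015). High-dimensional fused lasso regression using majorization-minimization and parallel processing. \emph{J.\ Comput.\ Graph.\ Statist.} 24.
\par}

\appendix
\section{Flexibility of formulation (\ref{eq:P})}\label{app:flex}
\paragraph{Non-smooth losses.}
Absolute deviation and square-root losses are Euclidean blocks with offsets $c_i$. Since $t_+=(|t|+t)/2$, hinge and quantile losses are of this kind after a linear term is moved into $f$. Theorem \ref{thm:explicit} applies to all of them, although the data matrix then becomes part of $K$.

\paragraph{Maximum flow.}
The number of linear systems needed for \eqref{eq:P} has been studied closely for flows, which makes them a useful benchmark. Take a weakly connected directed graph with positive capacities $2\lambda_i$. Fix the potential $x$ at $1$ on the source and $0$ on the sink. Let $u_i$ be the potential at the tail of arc $i$ minus that at its head. With $f=\sum_i\lambda_iu_i$ and $h_i=\lambda_i|\cdot|$ we get $\F=\sum_i2\lambda_i(u_i)_+$, the minimum cut problem. Take $L_f=0$ and $B_i=1$.

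\begin{corollary}\label{cor:flow}
Let $U$ be the total capacity. After $N$ iterations of \eqref{eq:alg} with rule \eqref{eq:explicit}, each solving one Laplacian system exactly, one path decomposition yields a feasible flow whose value is within $6U/N^2$ of the maximum.
\end{corollary}

With $m$ arcs of unit capacity, $m^{1/3}$ Laplacian systems thus leave $O(m^{1/3})$ units of flow for rounding and augmenting paths. M\k{a}dry (2016) uses $\tilde O(m^{3/7})$ Laplacian systems. Liu and Sidford (2020) reach the exponent $1/3$ with non-quadratic $\ell_2$-$\ell_p$ flow subproblems. This comparison concerns linear systems only; almost-linear running time is known by other means (Chen et al., 2022).

\section{Proofs}\label{app:proofs}
\subsection{Reweighting}
\begin{proof}[Proof of Lemma \ref{lem:outer}]
Let $g=\nabla f(x_{md}^k)$, $R=\|x-x^0\|$, and $w=Kx-c$. We have $x^k-x_{md}^k=\rho_k(\tilde x^k-\tilde x^{k-1})$ and $A_k\rho_k^2\le3k$. Apply the descent lemma at $x_{md}^k$, and bound the linearization of $f$ by $f$ at the points $x^{k-1}$ and $x$. This gives
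\[
A_kf(x^k)\le A_{k-1}f(x^{k-1})+a_kf(x)+a_k\ip g{\tilde x^k-x}+\tfrac32L_fk\|\tilde x^k-\tilde x^{k-1}\|^2.
\]
With residual $\xi$, equation \eqref{eq:solve} reads
\[
a_k(g+K^Tv^k-\xi)=-3L_f\{k(\tilde x^k-\tilde x^{k-1})+(\tilde x^k-x^0)\}.
\]
Its inner product with $\tilde x^k-x$ is
\begin{align*}
a_k\ip{g-\xi}{\tilde x^k-x}+a_k\ip{v^k}{\tilde u^k-w}=\tfrac32L_f\big\{&k\|\tilde x^{k-1}-x\|^2-(k+1)\|\tilde x^k-x\|^2+R^2\\
&-k\|\tilde x^k-\tilde x^{k-1}\|^2-\|\tilde x^k-x^0\|^2\big\}.
\end{align*}
Also $a_k\ip\xi{\tilde x^k-x}\le3L_f\eta(\|\tilde x^k-x^0\|+R)\le\frac32L_f(\|\tilde x^k-x^0\|^2+\eta^2+2\eta R)$. Combining these relations and summing over $k$,
\[
A_N\{f(x^N)-f(x)\}+\sum_{k=1}^Na_k\ip{v^k}{\tilde u^k-w}\le\tfrac32L_f(N+1)\{(R+\eta)^2-\|\tilde x^N-x\|^2\}.
\]
Apply \eqref{eq:regret} to each block and use $(N+1)/A_N\le3/N^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:models}]
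(i) Both sets are convex hulls of compact sets, hence compact. The formula for $h$ and the bound on $\tilde h$ are immediate. A point of $\M\times\N$ lists the moments of finitely supported random elements $(\mathbf y,\boldsymbol\beta)\in\mathcal P$ and $\mathbf w\in\mathcal W$, which we take to be independent. Then $C$ and $E$ are the covariance matrices of $\mathbf y$ and $\mathbf w$.

The variable $H=h(\mathbf w)+\boldsymbol\beta-\ip{\mathbf y}{\mathbf w}$ lies in $[0,D]$ and has mean $G$. Put $Z=\ip{\mathbf y-y}{\mathbf w-w}$. Then $H+Z$ is a function of $(\mathbf y,\boldsymbol\beta)$ plus a function of $\mathbf w$. Since $Z$ has conditional mean zero given either one, $\mathbb E[Z(H+Z)]=0$. Therefore
\[
\tr(CE)=\mathbb EZ^2\le\mathbb EZ^2+\mathbb E(H+Z)^2=\mathbb EH^2\le DG.
\]

(ii) Convexity, compactness, $C,E\succeq0$, and the formula for $h$ are clear. Multiply the block matrix by $[\,y^T,\,-\lambda I\,]$ on the left and by its transpose on the right. Taking the trace gives $2\lambda\ip yw\le\tr(Tyy^T)+\lambda^2\tr T'$. Hence $2\lambda G\ge\tr(T(\lambda^2I-yy^T))=\tr(TC)$. Since $E\preceq BT$, we get $\tr(CE)\le2\lambda BG$.

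For \eqref{eq:htilde}, let $w=\sum_j\sigma_j\mathbf p_j\mathbf q_j^T$ be a singular value decomposition, and set
\[
T=\sum_j\max(\sigma_j,\sigma_j^2/B)\,\mathbf p_j\mathbf p_j^T,\qquad T'=\sum_j\min(\sigma_j,B)\,\mathbf q_j\mathbf q_j^T.
\]
Clearly $ww^T\preceq BT$. The two $j$th coefficients have product $\sigma_j^2$, so the block matrix is positive semidefinite. Their average is $\sigma_j+(\sigma_j-B)_+^2/(2B)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:moment}]
On $\M\times\N$ define $H_0=0$ and
\[
H_k=\sum_{j\le k}a_j\big(\ip y{\tilde u^j}+\ip w{v^j}\big)-A_k(\beta+t)+a_k\phi_k.
\]

\emph{Step 1: $\max J_k\le\max H_{k-1}+2\Gamma$.}
The Cauchy--Schwarz inequality for the eigenvalues in \eqref{eq:fid} gives $\phi(C,E)^2\le r\tr(CE)$. By \eqref{eq:key} and the choice of $\epsilon$, it follows that $\phi_k^2\le\Gamma G+\Gamma^2/a_k$. Since $a_k-a_{k-1}=2k\le2\sqrt{a_k}$,
\[
(a_k-a_{k-1})\phi_k\le2\sqrt{\Gamma(a_kG+\Gamma)}\le a_kG+2\Gamma.
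\]
By \eqref{eq:fid}, $\phi_k$ is nonincreasing in $k$. Reading $a_0\phi_0$ as zero, we obtain
\[
J_k=H_{k-1}-a_kG+a_k\phi_k-a_{k-1}\phi_{k-1}\le H_{k-1}+2\Gamma.
\]

\emph{Step 2: $\max H_k\le\max J_k+a_k\ip{v^k}{\tilde u^k}$.}
For $S\succ0$, let $J_k^S$ be $J_k$ with $\phi_k$ replaced by
\[
\tfrac12\big\{\tr(S^{-1}(C+\epsilon_kI))+\tr(S(E+\epsilon_kI))\big\}.
\]
Substituting $C=Y-yy^T$ and $E=W-ww^T$ shows that
\[
J_k^S=(\text{an affine function})-\frac{a_k}2\|y-Sw\|_{S^{-1}}^2.
\]
In particular, $J_k=\min_SJ_k^S$ is concave.

Now take $S=S^k$. Both $J_k$ and $J_k^S$ are smooth in an open neighborhood of the chosen maximizer, because $\epsilon_k>0$. In that neighborhood $J_k\le J_k^S$, with equality at the maximizer by \eqref{eq:rule}. So their gradients agree there. By optimality, this common gradient has a nonpositive inner product with every feasible direction. The exact second-order expansion of $J_k^S$ then gives, on $\M\times\N$,
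\begin{equation}\label{eq:growth}
J_k\le J_k^S\le\max J_k-\frac{a_k}2\|y-Sw-z^k\|_{S^{-1}}^2.
\end{equation}
From the definitions,
\[
H_k=J_k+a_k\ip{v^k}{\tilde u^k}-a_k\ip{y-v^k}{w-\tilde u^k}.
\]
For any $X,X'$ we have $\|X-SX'\|_{S^{-1}}^2+4\ip X{X'}=\|X+SX'\|_{S^{-1}}^2\ge0$. Since $v^k-S\tilde u^k=z^k$, this yields
\[
-\ip{y-v^k}{w-\tilde u^k}\le\tfrac14\|y-Sw-z^k\|_{S^{-1}}^2
\]
for every value of $\tilde u^k$. Together with \eqref{eq:growth}, this proves Step 2.

The two steps give $\max H_N\le\sum_ka_k\ip{v^k}{\tilde u^k}+2\Gamma N$. On the other hand $\phi_N\ge0$, so for every $w$ with $\tilde h(w)<\infty$,
\[
\max H_N\ge A_Nh(u^N)+\sum_ka_k\ip w{v^k}-A_N\tilde h(w).
\]
This proves \eqref{eq:regret}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Use Lemma \ref{lem:outer} with $\gamma_i=2\Gamma_i$. Under the bounds in Table \ref{tab}, Proposition \ref{prop:models} gives $\tilde h_i\le h_i$ at the solution. For $h=\lambda\nu$ and $\mathcal W=\{\nu\le B\}$, take $\mathcal P$ to be the dual ball of radius $\lambda$ with $\beta=0$, so that $D=2\lambda B$.
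\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:q}]
Write $\sigma_{ij}=\sigma_j(K_ix^\star-c_i)$. We have $(\sigma-B)_+^2\le\sigma^q/B^{q-2}$ for $\sigma\ge0$. By Theorem \ref{thm:main} and \eqref{eq:htilde}, the penalty contributes at most
\[
\frac{12}{N^2}\sum_ir_i\lambda_iB_i+\sum_{i,j}\frac{\lambda_i\sigma_{ij}^q}{2B_i^{q-1}}.
\]
The first term equals $12\Lambda\Omega N^{2/q-2}$. Since $(q-1)(q'-1)=1$, we have $B_i^{q-1}=N^{2-2/q}\Omega^{q-1}\lambda_i/\Lambda$. So the second term is at most $\frac12\Lambda\Omega N^{2/q-2}$.
\end{proof}

\subsection{Explicit acceleration}
\begin{proof}[Proof of Theorem \ref{thm:explicit}]
Drop the block index and define
\[
\Psi_k(u,y)=\max_{0\le t\le B}\Big\{\lambda\sqrt{\|u\|^2+\rho_k^2\,t(2B-t)}+t(\|y\|-\lambda)\Big\},\qquad \psi_k=\Psi_k(u^k,y^k).
\]
Fix $k\ge1$, and write $\rho=\rho_k$ and $\rho'=(1-\rho_k)\rho_{k-1}=a_{k-1}/A_k$. Note that $\delta\ge\rho\lambda$, so $0<s<\infty$. Let $\hat y^k=(1-\rho)y^{k-1}+\rho v^k$ and $\kappa_k=\|\hat y^k-y^k\|$. When $\|y\|\ge\lambda$, the maximum in $\Psi_k$ is attained at $t=B$. Hence
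\begin{equation}\label{eq:clip}
\Psi_k(u^k,\hat y^k)=\psi_k+B\kappa_k.
\end{equation}

\emph{Step 1.} We show that
\begin{equation}\label{eq:e1}
\Psi_k(u^k,\hat y^k)-\rho\ip{v^k}{\tilde u^k}\le V:=\frac{\lambda^2}{2s}+\frac{s\alpha^2}2.
\end{equation}
Let $d=\rho\tilde u^k$, so that $\|u^k-d\|=\alpha$. By \eqref{eq:s}, $\delta\ge\rho s(\alpha+\rho B)$. Therefore
\[
\|\hat y^k\|-\lambda\le-\delta+\rho s(\alpha+\|d\|)\le\rho s(\|d\|-\rho B).
\]
Using $\lambda\sqrt X\le\lambda^2/(2s)+sX/2$, the expression maximized in $\Psi_k(u^k,\hat y^k)$ is at most
\[
\frac{\lambda^2}{2s}+\frac s2\|u^k\|^2+s\Big(\rho t\|d\|-\frac{\rho^2t^2}2\Big)\le\frac{\lambda^2}{2s}+\frac s2\big(\|u^k\|^2+\|d\|^2\big).
\]
Subtracting $\rho\ip{v^k}{\tilde u^k}=s\ip{u^k}d$ gives \eqref{eq:e1}.

\emph{Step 2.} We show that
\begin{equation}\label{eq:e2}
V\le(1-\rho)\psi_{k-1}+\lambda B(\rho-\rho')^2/\rho.
\end{equation}
Observe that
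\[
(1-\rho)\psi_{k-1}=\max_{0\le t\le B}\Big\{\lambda\sqrt{\alpha^2+\rho'^2t(2B-t)}-t(\delta-\rho\lambda)\Big\}.
\]
If $s=\lambda/\alpha$, then $V=\lambda\alpha$, and $t=0$ proves \eqref{eq:e2}. Otherwise $s\alpha<\lambda$ and $\delta=\rho s(\alpha+\rho B)$, so $\lambda\le s(\alpha+\rho B)$. Choose
\[
t=\frac{\lambda^2-s^2\alpha^2}{2s\delta}.
\]
Then $V=s\alpha^2+\delta t$. Moreover $0\le t\le B$, because $\lambda^2-s^2\alpha^2\le s^2\rho B(2\alpha+\rho B)\le2s\delta B$.

Put $Q=t(2B-t)$ and $\pi=s(\alpha+\rho t)$. Expanding gives
\[
\pi^2+s^2\rho^2Q=s^2\alpha^2+2s\delta t=\lambda^2.
\]
So $\pi\le\lambda$, and the Cauchy--Schwarz inequality gives $\lambda\sqrt{\alpha^2+\rho'^2Q}\ge\pi\alpha+s\rho\rho'Q$. With $G=t(\lambda-\pi)\ge0$, we obtain
\[
(1-\rho)\psi_{k-1}-V\ge\pi\alpha+s\rho\rho'Q-s\alpha^2-2\delta t+\rho\lambda t=\rho G-(\rho-\rho')s\rho Q.
\]
Finally, $(s\rho Q)^2=(\lambda^2-\pi^2)Q\le4\lambda BG$. Minimizing $\rho G-2(\rho-\rho')\sqrt{\lambda BG}$ over $G\ge0$ proves \eqref{eq:e2}.

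\emph{Step 3.} We have $A_k(\rho-\rho')^2/\rho=(a_k-a_{k-1})^2/a_k\le4$. Multiply \eqref{eq:clip}--\eqref{eq:e2} by $A_k$ and sum over $k$:
\[
A_N\psi_N+B\sum_kA_k\kappa_k\le\sum_ka_k\ip{v^k}{\tilde u^k}+4\lambda BN.
\]
Here $\psi_N\ge\lambda\|u^N\|$. Also $\sum_ka_kv^k=A_Ny^N+\sum_kA_k(\hat y^k-y^k)$, so for $\|w\|\le B$,
\[
\sum_ka_k\ip{v^k}w\le A_N\lambda\|w\|+B\sum_kA_k\kappa_k.
\]
Adding the last two displays proves \eqref{eq:regret} with $\gamma=4\lambda B$. Lemma \ref{lem:outer} gives \eqref{eq:new}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:flow}]
Connectedness gives $K$ full column rank. Write $\lambda=(\lambda_i)$. Equation \eqref{eq:solve} says $K^T(\lambda+v^k)=0$, so $\lambda+v^k$ conserves flow at the internal vertices. The value of any such flow $\varphi$ is $\ip\varphi{Kx-c}$, for every $x$. In particular, $\F(x)$ is at least the maximum flow value $F^\star$.

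Let $\bar v=\sum_ka_kv^k/A_N$ and $\varphi=\lambda+\bar v$. Its value is $\ip\lambda{u^N}+\sum_ka_k\ip{v^k}{\tilde u^k}/A_N$. Apply \eqref{eq:regret} with $w_i=\operatorname{sign}\bar v_i$ if $|\bar v_i|>\lambda_i$, and $w_i=0$ otherwise. This gives
\[
\operatorname{value}(\varphi)-\sum_i(|\bar v_i|-\lambda_i)_+\ge\F(x^N)-6U/N^2\ge F^\star-6U/N^2.
\]
Clip each $\varphi_i$ to $[0,2\lambda_i]$, obtaining $\varphi'$. The sum on the left equals $\|\varphi-\varphi'\|_1$.

Consider the source together with the internal vertices at which $\varphi'$ has positive net inflow. The net outflow of this set is $\operatorname{value}(\varphi)$ under $\varphi$, hence at least $F^\star-6U/N^2$ under $\varphi'$. The latter outflow is the net outflow of the source minus the total net inflow of those vertices. In a decomposition of $\varphi'$ into paths and cycles, at least this much must therefore travel from the source to the sink. Keep only those paths.
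\end{proof}

\subsection{Lower bounds}
\begin{proof}[Proof of Theorem \ref{thm:lower}]
In both examples the coordinates are the sites of a cycle or a path, and each block involves one site or two adjacent sites. The gradient of $f$ acts coordinatewise, the problem is translation invariant away from a few \emph{special} sites, and every permitted matrix $\alpha I+K^TSK$ is diagonal.

Call a site $n$-far if its distance from the special sites exceeds $n$. After cost $n$, all $n$-far sites have the same history, and so do all blocks of the same type whose sites are $n$-far. Indeed, the free operations preserve this property. Each operation of unit cost reads only adjacent sites or blocks, so it increases $n$ by at most one. Thus the output is constant on the $N$-far sites.

(i) Let $M=4(N+1)$, and take a cycle with $2M$ sites. Each $j$ contributes two scalar blocks, $(x_j-x_{j+1})/2$ and $(x_j+x_{j+1})/2$, with $\lambda_i=1$ and $B_i=2$. Then $K^TK=I$ and $\sum_i\lambda_iB_i=8M$. Let
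\[
f(x)=\frac1{2M}\sum_j(x_j-1)^2-\sum_jx_j-(x_1+x_M-x_{M+1}-x_{2M}).
\]
The special sites are $1$, $M$, $M+1$, and $2M$. Let $x^\circ$ equal $2$ on the sites $1,\dots,M$ and $0$ elsewhere. It obeys the bounds, and $L_f\|x^\circ\|^2=4$.

Put $\theta_j=\frac12-\frac jM$ for $1\le j<M$, $\theta_M=\frac12$, and $\theta_{j+M}=-\theta_j$. Since $|\theta_j|\le\frac12$,
\[
\F(x)\ge f(x)+\sum_jx_j+\sum_j\theta_j(x_j-x_{j+1}),
\]
with equality at $x^\circ$. The right-hand side is a quadratic with Hessian $I/M$, and substitution shows that its gradient vanishes at $x^\circ$. So $\F(x)-\F(x^\circ)\ge\|x-x^\circ\|^2/(2M)$.

Each half of the cycle contains $M-2N-2=M/2$ sites that are $N$-far. If the output equals $b$ on them, then $\|x-x^\circ\|^2\ge\frac M2\{(b-2)^2+b^2\}\ge M$. Hence
\[
\F(x)-\F(x^\circ)\ge\frac12=\frac{\sum_i\lambda_iB_i}{64(N+1)}.
\]

(ii) Let $M=144(N+1)$, and take the path $0,\dots,M$ with special sites $0$ and $M$. The blocks are the pairs $(x_{j-1},x_j)/\sqrt2$ and the scalars $x_0$ and $x_M-1$, all with $\lambda_i=B_i=1$. Each row of $K$ has one nonzero entry, so $K^TSK$ is diagonal. With $f(x)=-\frac12\sum_{j=1}^M(x_{j-1}+x_j)$,
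\[
\F(x)=|x_0|+|x_M-1|+\sum_{j=1}^M\chi(x_{j-1},x_j),\qquad \chi(a,b)=\sqrt{\frac{a^2+b^2}2}-\frac{a+b}2\ge0.
\]
The product of $\chi(a,b)$ and $\sqrt{(a^2+b^2)/2}+(a+b)/2$ is $(a-b)^2/4$. This gives two bounds, both trivial at $a=b=0$. For $a,b\ge0$,
\[
\chi(a,b)\le\frac{(a-b)^2}{4(a+b)}\le\frac12(\sqrt a-\sqrt b)^2.
\]
For all real $a,b$,
\[
\chi(a,b)\ge\frac{(a-b)^2}{8\max(|a|,|b|)}\ge\frac18\big(\sqrt{a_+}-\sqrt{b_+}\big)^2.
\]
The point $x_j^\circ=(j/M)^2$ obeys the bounds $B_i$, and the first inequality gives $\F(x^\circ)\le1/(2M)$.

The output $x$ has at most $2(N+1)$ nonzero increments. If $|x_0|+|x_M-1|\ge1/4$, then $\F(x)\ge1/4\ge1/M$. Otherwise $\sqrt{x_M}-\sqrt{(x_0)_+}\ge(\sqrt3-1)/2>1/3$. The second inequality and the Cauchy--Schwarz inequality then give
\[
\F(x)\ge\frac1{8\cdot9\cdot2(N+1)}=\frac1M.
\]
Since $\sum_i\lambda_iB_i=M+2\le2M$, we conclude that
\[
\F(x)-\F(x^\circ)\ge\frac1{2M}\ge\frac{\sum_i\lambda_iB_i}{4M^2}.\qedhere
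\]
\end{proof}

\end{document}
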